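\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\blk}{\mathrm{blk}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\adv}{adv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{Conditional Lower Bounds for Kernel Matrix Algebra\\ at Constant Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to approximate basic properties of the kernel matrix $K$ of $n$ points when only constant accuracy is required. Backurs, Indyk, Musco and Wagner approximate the top eigenvector of a Gaussian kernel matrix in time $dn^{1.173+o(1)}$. They ask whether the gap to linear time can be closed, and whether lower bounds can be proved at constant accuracy.

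We show that finding a unit vector $z$ with $z^TKz\ge 0.76\,\lambda_1(K)$ is at least as hard as recognizing noisy codewords of a random spherical code, at parameters where, as we prove, every data-independent filtering scheme has cost $n^{1+\Omega(1)}$. Under the hypothesis, formulated here, that this barrier for filters holds for all algorithms, the Gaussian top eigenvector requires time $n^{1+\Omega(1)}$. Under the same hypothesis, so does multiplying a Gaussian or exponential kernel matrix by a non-negative vector with any constant relative error below $1$.

We also give two worst-case reductions for the Gaussian kernel. Approximating $\norm{Kx}_2$ for a signed vector $x$, within any polynomial factor, requires time $n^{2-o(1)}$ under the Orthogonal Vectors Hypothesis. This answers a question of Shah, Silwal and Xu. Approximating the smallest eigenvalue within any polynomial factor is at least as hard as distinguishing singular sparse matrices from polynomially conditioned ones.
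\end{abstract}

\section{Introduction}

Many methods in statistics and machine learning see their input $x_1,\ldots,x_n\in\R^d$ only through a kernel matrix $K_{i,j}=k(x_i,x_j)$. The most common choice is the Gaussian kernel
\[
k(x,y)=\exp(-\norm{x-y}^2).
\]
More generally one can use $\exp(-\norm{x-y}^p)$ with $0<p\le2$, where $p=1$ gives the exponential kernel. In all of these cases $K$ is positive semidefinite (PSD), has non-negative entries, and has ones on its diagonal.

Writing $K$ down takes quadratic time, and there is evidence that very accurate answers cannot be obtained much faster \cite{BIS17}. At constant accuracy the situation is different. Using kernel density estimation (KDE) \cite{CS17,CKNS20}, Backurs, Indyk, Musco and Wagner \cite{BIMW21} multiply $K$ by a non-negative vector, and approximate its top eigenvector, in time $dn^{1.173+o(1)}$ for the Gaussian kernel and $dn^{1.1+o(1)}$ for the exponential kernel. Shah, Silwal and Xu \cite{SSX25} improve the dependence on the accuracy. The eigenvector lower bound in \cite{BIMW21} is only $\Omega(dn)$. That paper asks whether these gaps can be closed, and asks for hardness results that survive at constant accuracy.

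The main obstacle to such results is the diagonal. Standard reductions hide a hard instance in tiny off-diagonal entries of $K$. An algorithm with constant relative error can usually ignore these entries, since the diagonal alone forces $\lambda_1(K)\ge1$, and forces $\norm{Kx}_2\ge\norm{x}_2$ for non-negative $x$.

\paragraph{Our results}
We give four reductions, summarized in Table \ref{tab:main}. All of them produce points of logarithmic or polylogarithmic dimension.
\begin{enumerate}
\item \emph{Top eigenvector.} For the Gaussian kernel and any constant $\eps<1/4$, finding a unit vector $z$ with $z^TKz\ge(1-\eps)\lambda_1(K)$ is at least as hard as a batch version of random near neighbor search, which we call planted decoding (Theorem \ref{thm:eig}). We prove that, at the parameters used, every data-independent hashing or filtering scheme for planted decoding has cost $n^{1+\Omega(1)}$ (Theorem \ref{thm:filter}). The \emph{Decoding Hypothesis} states that this barrier holds for all algorithms. Under it, the Gaussian gap of \cite{BIMW21} cannot be closed by an almost linear time algorithm.

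\item \emph{Non-negative products.} Under the same hypothesis, for every $0<p\le2$ and every constant $\eps<1$, computing $y$ with $\norm{y-Kx}_2\le\eps\norm{Kx}_2$ for $x\in\{0,1\}^n$ takes time $n^{1+\Omega(1)}$ (Theorem \ref{thm:nonneg}). This is the primitive on which the eigenvector algorithms of \cite{BIMW21,SSX25} are built.

\item \emph{Signed products.} For the Gaussian kernel and $x\in\{-1,0,1\}^n$, the same task takes time $n^{2-o(1)}$ under the Orthogonal Vectors Hypothesis. So does estimating $\norm{Kx}_2$ within any polynomial factor (Theorem \ref{thm:signed}). This was left open in \cite{SSX25}.

\item \emph{Smallest eigenvalue.} For the Gaussian kernel, estimating $\lambda_n(K)$ within any polynomial factor is at least as hard as a promise version of singularity testing for general sparse matrices (Theorem \ref{thm:min}). We know of no truly subquadratic algorithm for that problem.
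\end{enumerate}

\begin{table}[h]
\footnotesize
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Problem & Kernel & Accuracy & Lower bound & Assumption\\
\hline
Top eigenvector & Gaussian & $\eps<1/4$ & $n^{1+\Omega(1)}$ & Decoding Hypothesis\\
$Kx$ for $x\ge0$ & $e^{-\norm{x-y}^p}$, $0<p\le2$ & $\eps<1$ & $n^{1+\Omega(1)}$ & Decoding Hypothesis\\
$Kx$ for signed $x$ & Gaussian & $\eps<1$ & $n^{2-o(1)}$ & Orthogonal Vectors Hypothesis\\
Smallest eigenvalue & Gaussian & factor $n^{O(1)}$ & $n^{2-o(1)}$ & sparse singularity needs $n^{2-o(1)}$\\
\hline
\end{tabular}
\end{center}
\caption{Our conditional lower bounds. In each row $\eps$ is a constant.}\label{tab:main}
\end{table}

The first two results have limitations. The Decoding Hypothesis is an average-case assumption that we formulate here, and we prove it only for filters. We show that the exponent exceeds $1$, but come nowhere near $1.173$. The first result concerns the eigenvector and says nothing about estimating the number $\lambda_1(K)$. Finally, for the exponential kernel we bound only the matrix vector primitive, so the eigenvector question for that kernel remains open.

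\paragraph{Application}
A natural route to fast kernel algebra is to replace $K$ by a sparse, low-rank or otherwise structured matrix that is close to it in operator norm. Under the Decoding Hypothesis, no such matrix can be built and applied in almost linear time for the Gaussian kernel, even with error $\norm{K}/9$ (Corollary \ref{cor:sparse}).

\paragraph{Related work}
Earlier fine-grained lower bounds for kernel matrices mostly require high accuracy \cite{BIS17}, or concern quantities that do not see the diagonal. Examples of the second kind are graph Laplacians \cite{ACSS20}, and bilinear forms and asymmetric kernel matrices \cite{SSX25}. For signed products, \cite{SSX25} prove hardness for a modified rectangular matrix, and leave the case of a true kernel matrix open. Indyk, Kapralov, Sheth and Wagner \cite{IKSW25} obtain error $\eps\norm{x}_2$ in subquadratic time under a sparsity assumption. This is consistent with Theorem \ref{thm:signed}, in whose instances $\norm{Kx}_2$ is very small. Reductions from near neighbor search to KDE appear in \cite{CS17}, and Theorem \ref{thm:nonneg} adapts that idea to an $\ell_2$ guarantee.

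Planted decoding is the usual random instance of near neighbor search \cite{ALRW17}, with many queries, in the logarithmic dimension familiar from lattice sieving \cite{BDGL16,Laa15}. Our filter model is the list-of-points model of \cite{ALRW17}, and our use of rearrangement to analyze it follows Kirshanova and Laarhoven \cite{KL21}. Fast matrix multiplication beats hashing on some batch instances \cite{Val15}, but we do not know how to use it to reach almost linear time where hashing does not.

Several fine-grained hypotheses have recently been refuted, among them the Strong Exponential Time Hypothesis; see the overview in \cite{BG26}. We therefore assume the hardness of Orthogonal Vectors directly, and we state our results as reductions, which are unconditional.

\paragraph{Our Techniques: Top Eigenvector}
We place points on a sphere. A third of them lie in small clusters and the rest are uniform. Clustered points have larger row sums, so one hopes that the top eigenvector reveals them. If the clusters dominate $K$, however, a single cluster is already a good answer. If they are negligible, the all-ones vector is. We choose the bandwidth so that a clustered point receives comparable weight from its own cluster and from everything else. We then show that $K$ is, in operator norm, the sum of a low-degree part and a block diagonal part. A similar decomposition for independent points, with a multiple of the identity as second part, appears in \cite{GMMM21}. After normalization, each of the two easy answers has Rayleigh quotient $3/2$, while the optimum is at least $2$. Any vector that beats $3/2$ by a constant must correlate with the set of clustered points.

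It remains to find parameters at which hashing fails. The clusters must be large enough to outweigh the diagonal, and larger clusters are easier to find. In very high dimension these two requirements meet at the same cluster size, so nothing is gained. In dimension $\Theta(\log n)$ a window opens. With $2^d$ clusters of radius $1/5$, the kernel detects the clusters at $n=2.125^d$, while filters of almost linear cost need $n\ge2.138^d$.

\paragraph{Our Techniques: Worst-Case Reductions}
For signed products we replace each point by two points at distance $2\eta$ with opposite signs. These pairs contribute $O(\eta^2)$ to their own entries of $Kx$, but contribute in proportion to $\eta$ at other points. So the diagonal no longer masks the hard instance. For the smallest eigenvalue we shrink the point set, which ties the spectrum of $K$ to polynomial interpolation \cite{BU21}. We then embed an arbitrary sparse matrix in a multivariate Vandermonde matrix.

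\section{Preliminaries}\label{sec:prelim}

Algorithms may be randomized and must succeed with probability $2/3$. We work in the real RAM model; the worst-case reductions produce rational coordinates with polylogarithmically many bits. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\lambda_1\ge\cdots\ge\lambda_n$ for eigenvalues, and $M[U,V]$ for a submatrix. ``With high probability'' means with probability $1-o(1)$.

\begin{definition}[Orthogonal Vectors]
Given $A,B\subseteq\{0,1\}^m$ of size $N$, decide whether $\ip{a,b}=0$ for some $a\in A$ and $b\in B$. The Orthogonal Vectors Hypothesis states that for every $\delta>0$ there is a $c$ such that this cannot be done in time $O(N^{2-\delta})$ when $m=c\log N$.
\end{definition}

\begin{definition}[Sparse Singularity]\label{def:sing}
Fix constants $s$ and $C$. The input is a matrix $A\in\mathbb{Z}^{N\times N}$ with at most $s$ non-zero entries per column, each of magnitude at most $N^C$. Decide whether $A$ is singular or has smallest singular value at least $N^{-C}$, given that one of the two holds.
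\end{definition}

Wiedemann's algorithm \cite{Wie86}, run modulo a random prime, solves this problem in time $\tilde O(N^2)$. Sparse linear algebra is used as a source of hardness in \cite{KZ17,BV21}.

\begin{definition}[Planted Decoding]\label{def:dec}
Fix constants $1<R<Q$ and $\alpha,\rho\in(0,1)$. Let $N=\lfloor R^d\rfloor$ and $n=\lfloor Q^d\rfloor$. The input consists of $N$ independent uniform \emph{centers} on the unit sphere $S^{d-1}$ and $n$ \emph{queries}, drawn independently given the centers. With probability $1-\rho$ a query is uniform on $S^{d-1}$. Otherwise it is \emph{planted}: it picks a random center $c$ and is uniform on $\{x\in S^{d-1}:\alpha\le\ip{x,c}\le\alpha+d^{-2}\}$.

The output is a vector $w\in[0,1]^n$. Its advantage $\adv(w)$ is its mean over the planted queries minus its mean over the other queries. An algorithm \emph{solves} the problem if, for some constant $\eta>0$ and all large $d$, it achieves $\adv(w)\ge\eta$ with probability at least $1/2$.
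\end{definition}

\begin{hypothesis}[Decoding Hypothesis]\label{hyp}
If
\begin{equation}\label{eq:thr}
\alpha^2(1-Q^{-2})<1-R^{-2},
\end{equation}
then there is a $\delta>0$ such that no algorithm solves planted decoding in time $O(n^{1+\delta})$.
\end{hypothesis}

Informally, \eqref{eq:thr} arises as follows. Cut the sphere into $n$ round cells. A query has inner product about $\sqrt{1-Q^{-2}}$ with the middle of its cell, so its center has inner product about $\alpha\sqrt{1-Q^{-2}}$ with that point. Condition \eqref{eq:thr} says that polynomially many other centers are equally close. Theorem \ref{thm:filter} makes this rigorous for arbitrary cells.

We use the following standard facts. Let $\sigma$ be the uniform probability measure on $S^{d-1}$.
\begin{enumerate}
\item[(F1)] A coordinate of a uniform point has density proportional to $(1-t^2)^{(d-3)/2}$. Say that the cap $\{x:\ip{x,v}\ge\sqrt{1-a^2}\}$ has \emph{radius} $a$. Its measure is proportional to $\int_0^au^{d-2}(1-u^2)^{-1/2}du$, and equals $a^de^{o(d)}$ for fixed $a\in(0,1)$.

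\item[(F2)] Let $Z_j$ be the reproducing kernel of the spherical harmonics of degree $j$ in $L^2(\sigma)$. On the sphere, $e^{-\beta\norm{x-y}^2}=\sum_j\gamma_jZ_j(x,y)$, where $\gamma_j>0$ is proportional to the Bessel function $I_{j+d/2-1}(2\beta)$ \cite{MNY06}. Moreover $I_{\nu+1}(t)/I_\nu(t)\le t/(\nu+\sqrt{\nu^2+t^2})$ for $\nu,t>0$ \cite{Amos74}.

\item[(F3)] Polynomials of degree at most $j$ satisfy $\norm{f}_{L^4(\sigma)}\le C_j\norm{f}_{L^2(\sigma)}$, where $C_j$ does not depend on $d$ \cite{Bec92}.

\item[(F4)] Let $Y_g$ be independent PSD $m\times m$ matrices with $\norm{Y_g}\le r$ and $\norm{\sum_g\E Y_g}\le r$. Then $\Pr[\norm{\sum_gY_g}\ge tr]\le m(e/t)^t$ for $t\ge e$ \cite{Tro12}.

\item[(F5)] Let $\psi$ be bounded and non-decreasing. Among sets $A,B\subseteq S^{d-1}$ of given measures, concentric caps maximize $\int_A\int_B\psi(\ip{x,y})\,d\sigma\,d\sigma$ \cite{BT76}.
\end{enumerate}

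\section{Superlinear Lower Bound for the Top Eigenvector}\label{sec:eig}

\begin{theorem}\label{thm:eig}
Fix $0<\eps<1/4$. Suppose that, given $n$ points in dimension $d\le\log_2n$ with Gaussian kernel matrix $K$, one can find a unit vector $z$ with $z^TKz\ge(1-\eps)\lambda_1(K)$ in time $T(n)$. Then planted decoding with
\[
R=2,\qquad Q=17/8,\qquad\alpha^2=24/25,\qquad\rho=1/3
\]
can be solved in time $T(n)+\tilde O(n)$. Hence, under the Decoding Hypothesis, there is a $\delta>0$ such that $T(n)$ is not $O(n^{1+\delta})$.
\end{theorem}

These parameters satisfy \eqref{eq:thr}, since $216/289<3/4$. The reduction rescales the queries and calls the eigenvector algorithm once. It never looks at the centers.

\subsection{Our Instance}

We give the algorithm the points $\sqrt\beta x_1,\ldots,\sqrt\beta x_n$, where $x_i$ are the queries and $\beta\le d$ is chosen below. Thus $K_{i,j}=k_\beta(x_i,x_j)$, with $k_\beta(x,y)=e^{-\beta\norm{x-y}^2}$.

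For the analysis, move each planted query along the great circle through its center $c$ onto the \emph{latitude} $\{x:\ip{x,c}=\alpha\}$. Points move by $O(d^{-2})$, so every entry of $K$ changes by a factor $1\pm O(1/d)$. Since the entries are non-negative, $K$ changes by $O(\norm{K}/d)$ in operator norm. At the cost of replacing $\eps$ by $\eps+o(1)$, we may therefore assume that planted queries are uniform on their latitudes.

Let $\mu_0$ be the mean of $k_\beta(x,y)$ for independent uniform points of the sphere. Let $\mu_1$ be its mean for independent uniform points of one latitude. By symmetry, both means are unchanged if we fix $x$.

\begin{claim}\label{clm:beta}
For large $d$ one can find, in time $d^{O(1)}$, a value $\beta\in[d/3,35d/51]$ such that
\[
\mu_1/\mu_0=(9/2+o(1))N\qquad\text{and}\qquad n\mu_0\ge e^{d/200}.
\]
For this $\beta$, the coefficients in (F2) satisfy $\gamma_0=\mu_0$ and $\gamma_j\le(3/4)^j\mu_0$.
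\end{claim}
\begin{proof}
Consider first $\beta=35d/51$. By (F1) and Laplace's method, $\mu_0=e^{-Fd+o(d)}$ with
\[
F=\min_{|t|<1}\Big(\frac{70}{51}(1-t)-\frac12\ln(1-t^2)\Big)=\frac7{17}+\frac12\ln\frac{100}{51}=0.74843\ldots
\]
Here the function is convex and its derivative vanishes at $t=7/10$. Two points of a latitude have mean squared distance $2/25$, so Jensen's inequality gives $\mu_1\ge e^{-2\beta/25}\ge e^{-0.05491d}$. Hence $\mu_1/\mu_0\ge e^{0.6935d-o(d)}$. This exceeds $5N$, because $\ln2<0.6932$.

At $\beta=0$ the ratio is $1$, and its logarithm is $4$-Lipschitz in $\beta$. So a search over a grid of step $1/d$ finds the required ratio. Each step evaluates two one-dimensional integrals to relative error $1/d$. Since $\mu_0$ decreases with $\beta$ and $\ln(17/8)>0.7537$, we get $n\mu_0\ge e^{d/200}$. Also $e^{-2\beta}\le\mu_0\le\mu_1/N\le2^{-d}$, which gives $\beta\ge d/3$. Finally, for $t\le70d/51$ and $\nu\ge d/2-1$, the bound in (F2) is at most $7/10+o(1)$.
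\end{proof}

Let $S$ be the set of planted queries. Partition the queries into \emph{groups}. The queries planted at one center form a group, called a \emph{cluster}, and every other query forms a group by itself. Since $n/N$ is exponential in $d$, with high probability $|S|=(1/3+o(1))n$ and all clusters have size $(1+o(1))n/(3N)$. We condition on any assignment of queries to centers with these properties. Then different groups are independent, and each single query is uniform on the sphere.

Put $M=K/(n\mu_0)$ and $L=\lfloor d/20\rfloor$. Write $M=M^{\lo}+H$, where $M^{\lo}$ consists of the terms $j\le L$ in (F2). Both parts are PSD. For any matrix $X$, let $X^{\blk}$ keep the entries whose two indices lie in the same group, and set the others to zero. The main step of the proof is the following lemma.

\begin{lemma}[Low Degree Plus Blocks]\label{lem:main}
With high probability, $\norm{M-M^{\lo}-M^{\blk}}=o(1)$.
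\end{lemma}

\subsection{The Structure of the Kernel Matrix}

We describe the two parts first, and then prove Lemma \ref{lem:main}.

\begin{lemma}[The Low-Degree Part is Spread Out]\label{lem:low}
For every $\zeta\in(0,1)$ there is a constant $B$ such that, with high probability:
\begin{enumerate}
\item[(a)] $\norm{M^{\lo}}\le1+o(1)$.
\item[(b)] $\norm{M^{\lo}[U,U]}\le\zeta^2$ for every set $U$ of at most $n/B^2$ queries.
\item[(c)] $\norm{M^{\lo}[g,g']}\le e^{-\Omega(d)}$ for all groups $g,g'$, equal or not.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(x)\in\R^D$ list an orthonormal basis of the harmonics of degree at most $L$. Then $\norm{\phi(x)}^2=D$ for all $x$, and $D\le\binom{d+L}{L}\le(21e)^{d/20}\le e^{0.21d}$. Let $G=\frac1n\sum_i\phi(x_i)\phi(x_i)^T$. Each matrix $\phi(x_i)\phi(x_i)^T-I$ has mean zero and Frobenius norm at most $D$. Groups are independent and have size at most $n/N$, so
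\[
\E\norm{G-I}_F^2\le D^2/N=e^{-\Omega(d)}.
\]
Thus $\norm{G}\le1+o(1)$ with high probability. Since $\gamma_j\le\mu_0$, this gives (a).

For (b), fix $j$ with $(3/4)^{j+1}\le\zeta^2/3$. The terms of $M^{\lo}$ of degree above $j$ have total norm at most $(3/4)^{j+1}\norm{G}$. The remaining terms, restricted to $U$, have norm at most the maximum of $\frac1n\sum_{i\in U}f(x_i)^2$ over polynomials $f$ of degree at most $j$ with $\norm{f}_{L^2(\sigma)}=1$. For large $d$, the polynomial $f^2$ has degree at most $L$. So by Cauchy--Schwarz and (F3),
\[
\frac1n\sum_{i\in U}f(x_i)^2\le\sqrt{\frac{|U|}{n}}\Big(\frac1n\sum_{i=1}^nf(x_i)^4\Big)^{1/2}\le\frac{\norm{G}^{1/2}C_j^2}{B}.
\]
Taking $B=3C_j^2/\zeta^2$ proves (b).

For (c), every entry of $M^{\lo}$ has magnitude at most $D/n$. So each block has norm at most $D/N$.
\end{proof}

\begin{lemma}[Groups Barely Interact]\label{lem:blocks}
With high probability:
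\begin{enumerate}
\item[(a)] The rows of $M^{\blk}$ indexed by $S$ all sum to $3/2+o(1)$, and the other rows sum to $o(1)$.
\item[(b)] $\norm{M[g,g']}\le e^{-\Omega(d)}$ for all distinct groups $g,g'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the centers, a cluster $g'$, and a point $x$ on its latitude. The sum $\sum_{j\in g'}k_\beta(x,x_j)$ has independent terms in $[0,1]$. Its mean is $|g'|\mu_1=(3/2+o(1))n\mu_0$, which is exponential in $d$. By a Chernoff bound, except with probability $\exp(-e^{\Omega(d)})$,
\begin{equation}\label{eq:row}
\sum_{j\in g'}k_\beta(x,x_j)=(3/2+o(1))n\mu_0.
\end{equation}
The same holds when $x$ is a member of $g'$: condition on it and set aside its own term. A singleton group has row sum $1/(n\mu_0)$. This proves (a).

If $g=\{i\}$ is a singleton, then since $M$ is PSD we have $\norm{M[g,g']}^2\le M_{i,i}\norm{M[g',g']}\le2/(n\mu_0)$.

Now let $g,g'$ be distinct clusters with centers $c,c'$. By (F1), the probability that some query has inner product at least $\sqrt{1-0.23^2}$ with a center other than its own is at most $nN\cdot0.23^de^{o(d)}=0.9775^de^{o(d)}$. Assume that this does not happen. Note that $\alpha-\sqrt{1-0.23^2}>0.006$. Let $v=(c-c')/\norm{c-c'}$. Then $\ip{x_i,v}\ge0.003$ for $i\in g$, and $\ip{x_j,v}\le-0.003$ for $j\in g'$. Let $x_i^*=x_i-2\ip{x_i,v}v$. This reflection exchanges $c$ and $c'$, so $x_i^*$ lies on the latitude of $c'$. Moreover, since $\beta\ge d/3$,
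\[
k_\beta(x_i,x_j)=k_\beta(x_i^*,x_j)\,e^{4\beta\ip{x_i,v}\ip{x_j,v}}\le e^{-\Omega(d)}k_\beta(x_i^*,x_j).
\]
Given the centers, $x_i^*$ is independent of the points of $g'$. So with high probability \eqref{eq:row} holds for all of the at most $nN$ reflected points. Thus every row sum of $M[g,g']$ is $e^{-\Omega(d)}$, and by symmetry so is every column sum. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Let $O=H-H^{\blk}$. We have $M-M^{\lo}-M^{\blk}=O-(M^{\lo})^{\blk}$. By Lemma \ref{lem:low}(c) it suffices to show that $\norm{O}=o(1)$. The two preceding lemmas give
\begin{equation}\label{eq:pairs}
\norm{H[g,g]}\le2\qquad\text{and}\qquad\norm{H[g,g']}\le e^{-\Omega(d)}\quad\text{for }g\ne g'.
\end{equation}
We pass from single blocks to the whole matrix by applying the following bound twice. Let $V$ be a fixed union of groups and let $r>0$ be fixed. Then, except with probability $e^{-d^2}$,
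\begin{equation}\label{eq:step}
\max_{g\subseteq V^c}\norm{H[V,g]}^2\le r\quad\Longrightarrow\quad\norm{H[V,V^c]}^2\le d^2\max\big(r,\ (3/4)^L\norm{H[V,V]}\big).
\end{equation}
To see this, condition on the points of $V$. The matrices $Y_g=H[V,g]H[g,V]$, for $g\subseteq V^c$, are then independent and PSD, and they sum to $H[V,V^c]H[V^c,V]$. The kernel that defines $H$ is $h=\sum_{j>L}\gamma_jZ_j/(n\mu_0)$. For a uniform point $y$,
\[
\E_y\,h(x,y)h(y,x')=\sum_{j>L}\Big(\frac{\gamma_j}{n\mu_0}\Big)^2Z_j(x,x'),
\]
which is at most $(3/4)^Lh/n$ in the PSD order. Hence $\sum_g\E Y_g\preceq(3/4)^LH[V,V]$. Replace $Y_g$ by zero whenever its norm exceeds $r$. This keeps independence and can only decrease the mean. Now (F4) with $t=d^2$ gives \eqref{eq:step}.

First apply \eqref{eq:step} with $V$ equal to each single group. By \eqref{eq:pairs} and a union bound,
\begin{equation}\label{eq:strips}
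\norm{H[g,g^c]}\le e^{-\Omega(d)}\qquad\text{for all groups }g.
\end{equation}
Next give the groups distinct labels of $2d$ bits, and let $V_b$ be the union of the groups whose $b$-th bit is $1$. For $g\subseteq V_b^c$, the matrix $H[V_b,g]$ is a submatrix of $H[g^c,g]$. So \eqref{eq:step} and \eqref{eq:strips} give
\[
\norm{H[V_b,V_b^c]}\le e^{-\Omega(d)}\sqrt{1+\norm{H}}\qquad\text{for all }b.
\]
Write $O=\sum_bO_b$, where $O_b$ keeps the entries whose two labels first differ in bit $b$. Grouping indices by their first $b-1$ bits makes $O_b$ block diagonal. Each block has the form $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ with $X$ a submatrix of $H[V_b,V_b^c]$. Hence $\norm{O_b}\le\norm{H[V_b,V_b^c]}$. Since $\norm{H}\le2+\norm{O}$, we obtain
\[
\norm{O}\le e^{-\Omega(d)}\sqrt{3+\norm{O}},
\]
and so $\norm{O}=o(1)$.
\end{proof}

\subsection{Decoding from an Approximate Eigenvector}

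\begin{proof}[Proof of Theorem \ref{thm:eig}]
Let $\zeta=(1-4\eps)/12$, and take $B$ from Lemma \ref{lem:low}. Assume that the conclusions of Lemmas \ref{lem:main}--\ref{lem:blocks} hold and that the eigenvector algorithm succeeds. This has probability at least $2/3-o(1)$.

\medskip\noindent\textbf{The optimum.}
Let $u$ equal $4$ on $S$ and $1$ elsewhere, so that $\norm{u}^2=(6+o(1))n$. The degree zero term shows that $u^TM^{\lo}u\ge(\sum_iu_i)^2/n=(4+o(1))n$. Lemma \ref{lem:blocks}(a) gives $u^TM^{\blk}u=(8+o(1))n$. Hence $\lambda_1(M)\ge2-o(1)$, and the vector $z$ returned by the algorithm satisfies
\begin{equation}\label{eq:good}
z^TMz\ge2(1-\eps)-o(1).
\end{equation}

\noindent\textbf{An upper bound.}
Write $z=z'+z''$, where $z''$ holds the entries of magnitude above $B/\sqrt n$. There are at most $n/B^2$ of these. Since $M^{\lo}$ is PSD, the triangle inequality and Lemma \ref{lem:low}(a,b) give
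\[
z^TM^{\lo}z\le(\norm{z'}+\zeta)^2+o(1)\le\norm{z'}^2+3\zeta+o(1).
\]
Let $z'_S$ be the restriction of $z'$ to $S$. By Lemma \ref{lem:blocks}(a), $z^TM^{\blk}z\le\frac32(\norm{z'_S}^2+\norm{z''}^2)+o(1)$. Adding these bounds and using $\norm{z''}^2=1-\norm{z'}^2$, we get
\begin{equation}\label{eq:upper}
z^TMz\le\frac32+\frac32\Big(\norm{z'_S}^2-\frac13\norm{z'}^2\Big)+3\zeta+o(1).
\end{equation}

\noindent\textbf{The output.}
We return $w_i=n(z'_i)^2/B^2\in[0,1]$. Since $|S|=(1/3+o(1))n$,
\[
\norm{z'_S}^2-\frac13\norm{z'}^2=\frac{2B^2}{9}\adv(w)+o(1).
\]
Together with \eqref{eq:good} and \eqref{eq:upper}, this gives
\[
\adv(w)\ge\frac3{B^2}\Big(\frac12-2\eps-3\zeta\Big)-o(1)=\frac{3(1-4\eps)}{4B^2}-o(1).\qedhere
\]
\end{proof}

\subsection{Lower Bound for Filters}

We next justify condition \eqref{eq:thr}. A \emph{filtering scheme} is a list of pairs $(A_i,B_i)$ of measurable subsets of the sphere. It may be random, but must be independent of the input. Bucket $i$ receives the centers in $A_i$ and the queries in $B_i$, and compares each of these centers with each of these queries. We charge one unit for each insertion and each comparison. The sets may be arbitrarily complicated, and finding the buckets of a point is free.

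\begin{theorem}\label{thm:filter}
If \eqref{eq:thr} holds, then there is a $\delta>0$ such that, for large $d$, in every filtering scheme of expected cost at most $n^{1+\delta}$, a planted query shares a bucket with its center with probability at most $n^{-\delta}$.
\end{theorem}
\begin{proof}
Let $W(A,B)=\Pr[c\in A,\ x\in B]$, where $x$ is a planted query and $c$ is its center. We show that, uniformly in $A$ and $B$,
\begin{equation}\label{eq:filter}
W(A,B)\le e^{-\Omega(d)}\Big(\sigma(B)+\frac Nn\sigma(A)+N\sigma(A)\sigma(B)\Big).
\end{equation}
The expected cost of the bucket $(A,B)$ is at least $(1-\rho)n$ times the expression in parentheses. So summing \eqref{eq:filter} over the buckets proves the theorem.

By (F1), the band in Definition \ref{def:dec} is an $\Omega(d^{-2})$ fraction of the cap $\{x:\ip{x,c}\ge\alpha\}$. Losing a factor $O(d^2)$, we may thus take $x$ to be uniform on this cap. By (F5) we may then assume that $A$ and $B$ are caps around a common point $v$.

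By \eqref{eq:thr} and continuity, there are constants $a_0\in(1/R,1)$ and $q\in(0,R/Q)$ such that $\alpha^2(1-q^2a^2)<1-a^2$ at $a=a_0$. This inequality also holds at $a=0$, and both sides are linear in $a^2$. So for some constant $\eta>0$,
\begin{equation}\label{eq:gap}
\alpha\sqrt{1-q^2a^2}+2\eta<\sqrt{1-a^2}\qquad\text{for all }a\in[0,a_0].
\end{equation}

\paragraph{Case $A$ contains a cap of radius $a_0$.}
Then $N\sigma(A)\ge e^{\Omega(d)}$, and \eqref{eq:filter} follows from $W(A,B)\le\sigma(B)$.

\paragraph{Case $A$ has radius $a\le a_0$.}
Let $B'$ be the cap of radius $qa$ around $v$. By the integral formula in (F1), $\sigma(B')\le q^{d-1}\sigma(A)\le e^{-\Omega(d)}\frac Nn\sigma(A)$. Now condition on a query $x\notin B'$. Then $c=tx+\sqrt{1-t^2}\,u$, where $u$ is a uniform unit vector orthogonal to $x$. Except with probability $e^{-\Omega(d)}$, we have $\alpha\le t\le\alpha+\eta$ and $\ip{u,v}\le\eta$. In that event $\ip{c,v}\le\alpha\sqrt{1-q^2a^2}+2\eta$, so $c\notin A$ by \eqref{eq:gap}. Hence $W(A,B)\le\sigma(B')+e^{-\Omega(d)}\sigma(B)$, which proves \eqref{eq:filter}.
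\end{proof}

\subsection{Application to Sparsification}

\begin{corollary}\label{cor:sparse}
Assume the Decoding Hypothesis, and fix $0<\eps<1/8$. There is a $\delta>0$ for which the following is impossible. Given $n$ points in dimension at most $\log_2n$ with Gaussian kernel matrix $K$, build in time $O(n^{1+\delta})$ a symmetric matrix $\tilde K$ that satisfies $\norm{\tilde K-K}\le\eps\norm{K}$ and can be applied to a vector in time $O(n^{1+\delta})$.
\end{corollary}
\begin{proof}
Fix $\zeta>0$ with $2\eps+\zeta<1/4$. The largest eigenvalue of $\tilde K$ is at least $(1-\eps)\norm{K}$, and its smallest is at least $-\eps\norm{K}$. So with high probability, $O(\log n)$ steps of the power method from a random start give a unit vector $z$ with $z^T\tilde Kz\ge(1-\eps-\zeta)\norm{K}$. Then $z^TKz\ge(1-2\eps-\zeta)\lambda_1(K)$, and the proof of Theorem \ref{thm:eig} applies.
\end{proof}

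\section{Lower Bounds for Kernel Matrix Vector Multiplication}\label{sec:mvm}

We call $y$ an \emph{$\eps$-approximate product} of $K$ and $x$ if $\norm{y-Kx}\le\eps\norm{Kx}$. The primitive of \cite{BIMW21,SSX25} also requires $y-Kx$ to be non-negative, so our lower bound applies to it as well. The range $\eps<1$ below is the largest possible, since $y=0$ achieves $\eps=1$.

\subsection{Non-negative Vectors}

\begin{theorem}\label{thm:nonneg}
Fix $0<p\le2$ and $0<\eps<1$. There are parameters $R,Q,\alpha,\rho$ satisfying \eqref{eq:thr} for which planted decoding reduces, in time $\tilde O(n)$, to a single $\eps$-approximate product. The product involves the kernel $\exp(-\norm{x-y}^p)$, at most $2n$ points in dimension $O(\log n)$, and a vector with entries in $\{0,1\}$. Hence, under the Decoding Hypothesis, such products cannot be computed in time $O(n^{1+\delta})$, for some $\delta=\delta(p,\eps)>0$.
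\end{theorem}
\begin{proof}
Fix any $0<\rho<1-\eps^2$ and $0<\alpha\le p/40$. Let $\kappa=4+32/(p\alpha)$ and $Q=R^\kappa$, where $R>1$ is so close to $1$ that $RQ\sqrt{1-\alpha^2/4}<1$. Bernoulli's inequality gives $1-Q^{-2}\le\kappa(1-R^{-2})$, and $\alpha^2\kappa\le0.81$. So \eqref{eq:thr} holds. By (F1) and a union bound, with high probability every query has inner product at most $\alpha/2$ with every center other than its own.

Take the centers and the queries together, and scale them by the factor $s$ with $s^p=8\ln N/(p\alpha)$. Two unit vectors with inner product $t$ then have kernel value $e^{-s^pg(t)}$, where $g(t)=(2-2t)^{p/2}$. Put $\tau=e^{-s^pg(\alpha)}$. Since $g(\alpha)\le2$, we have $\tau\ge N^{-16/(p\alpha)}$, and so $n\tau^2=\Omega(N^4)$. Since $s^p=O(d)$, a planted query and its center have kernel value $(1+o(1))\tau$. Since $g'\le-p/2$ on $[0,1)$, every other pair of a query and a center has kernel value at most $\tau e^{-s^pp\alpha/4}=\tau/N^2$.

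Let $x$ be the indicator vector of the centers, and let $S$ be the set of planted queries. The entries of $Kx$ are $(1+o(1))\tau$ on $S$, at most $\tau/N$ on the other queries, and at most $N$ on the centers. The centers contribute at most $N^3=o(n\tau^2)$ to $\norm{Kx}^2$. Therefore $\norm{Kx-\tau\one_S}=o(\tau\sqrt n)$.

Given an $\eps$-approximate product $y$, let $w$ be the restriction of $y/\tau$ to the queries, clipped to $[0,1]$. With high probability $|S|=(\rho+o(1))n$, and then $\norm{w-\one_S}^2\le(\eps^2\rho+o(1))n$. Let $\bar w_1$ and $\bar w_0$ be the means of $w$ on and off $S$. By convexity and Cauchy--Schwarz,
\[
\eps^2\rho+o(1)\ge\rho(1-\bar w_1)^2+(1-\rho)\bar w_0^2\ge\rho(1-\rho)(1-\bar w_1+\bar w_0)^2.
\]
So $\adv(w)\ge1-\eps/\sqrt{1-\rho}-o(1)$, which is bounded away from zero.
\end{proof}

This reduction needs much less than the full Decoding Hypothesis. For small $\alpha$ it uses only $N^{O(1/\alpha)}$ queries, whereas in high dimension \eqref{eq:thr} holds up to about $N^{1/\alpha^2}$ queries. For comparison, data structures for $(1+\alpha)$-approximate near neighbor search that make a constant number of probes need space $N^{\Omega(1/\alpha^2)}$ \cite{AIP06}.

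\subsection{Signed Vectors}

\begin{theorem}\label{thm:signed}
Fix $C>0$. An Orthogonal Vectors instance with sets of size $N$ in dimension $m$ reduces, in time $N(m\log N)^{O(1)}$, to estimating $\norm{Kx}$ within a factor $n^C$. Here $K$ is the Gaussian kernel matrix of $n=3N$ points in $\R^{3m+1}$, and $x\in\{-1,0,1\}^n$. Hence, under the Orthogonal Vectors Hypothesis, for every $\delta>0$ there is a $c$ such that in dimension $c\log n$ neither this estimate, nor an $\eps$-approximate product for a constant $\eps<1$, can be computed in time $O(n^{2-\delta})$.
\end{theorem}
\begin{proof}
For $a\in A$ and $b\in B$ let $u_a=(a,\one-a,0)$ and $v_b=(-b,0,\one-b)$, both in $\R^{3m}$. Then $\norm{u_a-v_b}^2=2m+2\ip{a,b}$. Let $\ell$ be the least positive integer with $e^{2\ell^2}\ge n^{2C+2}$. Let $\eta$ be the largest power of two with $4\eta\le e^{-2\ell^2(m+1)}$. Our points are
\[
(\ell u_a,\eta)\ \text{ and }\ (\ell u_a,-\eta)\quad\text{for }a\in A,\qquad\qquad(\ell v_b,1)\quad\text{for }b\in B.
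\]
The vector $x$ equals $1$, $-1$ and $0$ on these three kinds of points, respectively.

The entry of $Kx$ at $(\ell v_b,1)$ is $\tau\sum_ae^{-2\ell^2\ip{a,b}}$, where
\[
\tau=\big(e^{-(1-\eta)^2}-e^{-(1+\eta)^2}\big)e^{-2\ell^2m}=2e^{-1-\eta^2}\sinh(2\eta)\,e^{-2\ell^2m}\ge\eta e^{-2\ell^2m}.
\]
The entries at $(\ell u_a,\pm\eta)$ have magnitude
\[
(1-e^{-4\eta^2})\sum_{a'}e^{-\ell^2\norm{u_a-u_{a'}}^2}\le4\eta^2N\le\tau Ne^{-2\ell^2}.
\]
If there is an orthogonal pair, then $\norm{Kx}\ge\tau$. Otherwise every entry has magnitude at most $\tau Ne^{-2\ell^2}$, so $\norm{Kx}\le\tau n^{-2C-1/2}$. An estimate within a factor $n^C$ separates these cases. So does an $\eps$-approximate product $y$, because $\norm{y}=(1\pm\eps)\norm{Kx}$.
\end{proof}

\section{Lower Bound for the Smallest Eigenvalue}\label{sec:min}

\begin{theorem}\label{thm:min}
Fix $s$ and $C$ as in Definition \ref{def:sing}, and fix $C'>0$. Sparse singularity for an $N\times N$ matrix reduces, in time $N^{1+o(1)}$, to estimating $\lambda_n(K)$ within a factor $n^{C'}$. Here $K$ is the Gaussian kernel matrix of $n=N^{1+o(1)}$ points in dimension $O(\log^{s+1}N)$. Hence an $O(n^{2-\delta})$ time algorithm for this estimate, with $0<\delta<1$, solves sparse singularity in time $N^{2-\delta+o(1)}$.
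\end{theorem}

For a multi-index $a\in\mathbb{Z}_{\ge0}^d$ and a point $y\in\R^d$, we write $|a|=\sum_ta_t$, $a!=\prod_ta_t!$, $y^a=\prod_ty_t^{a_t}$ and $\binom ya=\prod_t\binom{y_t}{a_t}$. Let $q=\lceil\log N/\log\log N\rceil$.

\begin{lemma}[Sparse Matrices Inside Vandermonde Matrices]\label{lem:vdm}
Given $A$, one can construct in time $N^{1+o(1)}$ a list $P$ of $N^{1+o(1)}$ integer points, of norm $N^{O(1)}$ and in dimension $O(\log^{s+1}N)$, with the following property. For $c\in\R^P$ let $\xi(c)=\max_{|a|\le q}|\sum_{y\in P}c_yy^a|$. If $A$ is singular, then $\xi(c)=0$ for some unit vector $c$. If the smallest singular value of $A$ is at least $N^{-C}$, then $\xi(c)\ge2^{-O(\log^2N)}$ for every unit vector $c$.
\end{lemma}
\begin{proof}
\textbf{Encoding the rows.}
We use the set system of Kautz and Singleton \cite{KS64}. Take a prime $\ell=O(\log^sN)$ with $\ell\ge\max(q,N^{s/q})$, and identify $[q]$ with a subset of $\mathbb{F}_\ell$. Choose distinct polynomials $f_1,\ldots,f_N$ over $\mathbb{F}_\ell$ of degree less than $q/s$. Index the coordinates by $[q]\times\mathbb{F}_\ell$, and let $T_i=\{(t,f_i(t)):t\in[q]\}$. These sets have size $q$, and any two share fewer than $q/s$ elements. So no $T_i$ is covered by $s$ of the others.

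\medskip\noindent\textbf{Encoding the columns.}
For column $j$, let $U_j$ be the union of the sets $T_i$ with $A_{i,j}\ne0$. Each of these sets has an element that lies in none of the others; fix one. Define the point $y_j$ to equal $A_{i,j}$ on the element fixed for $T_i$, to equal $1$ on the rest of $U_j$, and to vanish outside $U_j$. If $A_{i,j}=0$, then $T_i\not\subseteq U_j$. Therefore
\begin{equation}\label{eq:entry}
\binom{y_j}{\one_{T_i}}=\prod_{t\in T_i}(y_j)_t=A_{i,j}\qquad\text{for all }i,j.
\end{equation}

\noindent\textbf{Removing the other monomials.}
Let $J$ be the set of multi-indices $a$ with $|a|\le q$ that are supported in some $U_j$, excluding $\one_{T_1},\ldots,\one_{T_N}$. The excluded indices have degree exactly $q$, so $J$ is closed under decreasing coordinates. Also $|J|\le N\binom{sq+q}{q}=N^{1+o(1)}$. The list $P$ consists of $y_1,\ldots,y_N$ and the elements of $J$, regarded as points. Write $c=(c',c'')$ accordingly.

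The polynomials $\binom ya$ with $|a|\le q$ form a basis of the polynomials of degree at most $q$. The coefficients of each have absolute values summing to $1$. So the numbers $m_a=\sum_{y\in P}c_y\binom ya$, for $|a|\le q$, satisfy $|m_a|\le\xi(c)$, and they all vanish exactly when $\xi(c)=0$. For $b\in J$, we have $\binom ba=0$ unless $a\le b$ coordinatewise, and in that case $a\in J$. There are thus three cases.
\begin{itemize}
\item If $a=\one_{T_i}$, then $m_a=(Ac')_i$ by \eqref{eq:entry}.
\item If $a\in J$, then $m_a=\sum_jc'_j\binom{y_j}{a}+(Ec'')_a$, where $E_{a,b}=\binom ba$ for $a,b\in J$.
\item Any other $a$ is supported in no $U_j$, and so $m_a=0$.
\end{itemize}
Since $J$ is closed under decreasing coordinates, binomial inversion shows that $E$ has an inverse with entries $\pm\binom ba$. These have magnitude at most $2^q$.

If $A$ is singular, take $c'\ne0$ in its kernel and solve for $c''$ so that every $m_a$ vanishes. Otherwise, the first case gives $\norm{c'}\le N^{C+1/2}\xi(c)$. Since $|\binom{y_j}{a}|\le(N^C+q)^q$, the second case then gives $\norm{c''}\le2^{O(\log^2N)}\xi(c)$.
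\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Let $\eta=2^{-\lceil\log^3N\rceil}$, and let $K$ be the kernel matrix of the points $\eta y$ for $y\in P$. Then $K=\Delta G\Delta$, where $G_{y,y'}=e^{2\eta^2\ip{y,y'}}$ and $\Delta$ is diagonal with entries in $[1/2,1]$. So $\lambda_n(G)/4\le\lambda_n(K)\le\lambda_n(G)$. Expanding the exponential gives
\[
c^TGc=\sum_a\frac{(2\eta^2)^{|a|}}{a!}\Big(\sum_{y\in P}c_yy^a\Big)^2.
\]
If $A$ is not singular, then Lemma \ref{lem:vdm} gives $\lambda_n(G)\ge\eta^{2q}2^{-O(\log^2N)}$. If $A$ is singular, take a unit vector $c$ with $\xi(c)=0$. Only the terms with $|a|>q$ remain, and by Cauchy--Schwarz,
\[
\lambda_n(G)\le\sum_{y\in P}\sum_{r>q}\frac{(2\eta^2\norm{y}^2)^r}{r!}\le\eta^{2q+2}2^{O(\log^2N)}.
\]
For large $N$, an estimate of $\lambda_n(K)$ within a factor $n^{C'}$ therefore lies above $\eta^{2q+1}$ in the first case and below it in the second.
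\end{proof}

\section{Conclusion}

We have given evidence that a PSD kernel matrix can be hard to work with even at constant accuracy. Under the Decoding Hypothesis, the Gaussian top eigenvector cannot be approximated in almost linear time, and neither can non-negative products for the Gaussian or exponential kernel. For the Gaussian kernel, signed products are as hard as Orthogonal Vectors, and the smallest eigenvalue is as hard as sparse singularity.

Three questions remain. The first is whether Theorem \ref{thm:eig} can be based on an established worst-case assumption. The second is the true exponent of the Gaussian top eigenvector. The third is whether the top eigenvector for the exponential kernel can be found in almost linear time. By Theorem \ref{thm:nonneg}, under the Decoding Hypothesis, this cannot be achieved simply by speeding up the general non-negative product used in \cite{BIMW21,SSX25}.

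\begin{thebibliography}{99}
\small
\bibitem{ACSS20} J.~Alman, T.~Chu, A.~Schild and Z.~Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.
\bibitem{Amos74} D.~E.~Amos. Computation of modified Bessel functions and their ratios. \emph{Math. Comp.} 28, 1974.
\bibitem{AIP06} A.~Andoni, P.~Indyk and M.~P\u{a}tra\c{s}cu. On the optimality of the dimensionality reduction method. FOCS 2006.
\bibitem{ALRW17} A.~Andoni, T.~Laarhoven, I.~Razenshteyn and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
\bibitem{BIMW21} A.~Backurs, P.~Indyk, C.~Musco and T.~Wagner. Faster kernel matrix algebra via density estimation. ICML 2021.
\bibitem{BIS17} A.~Backurs, P.~Indyk and L.~Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NeurIPS 2017.
\bibitem{BT76} A.~Baernstein II and B.~A.~Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.} 43, 1976.
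\bibitem{BV21} M.~Bafna and N.~Vyas. Optimal fine-grained hardness of approximation of linear equations. ICALP 2021.
\bibitem{BU21} S.~Barthelm\'e and K.~Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.
\bibitem{BDGL16} A.~Becker, L.~Ducas, N.~Gama and T.~Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.
\bibitem{Bec92} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS} 89, 1992.
\bibitem{BG26} K.~Bringmann and E.~Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
\bibitem{CKNS20} M.~Charikar, M.~Kapralov, N.~Nouri and P.~Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.
\bibitem{CS17} M.~Charikar and P.~Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS 2017.
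\bibitem{GMMM21} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{IKSW25} P.~Indyk, M.~Kapralov, K.~Sheth and T.~Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. ICLR 2025. arXiv:2507.23539.
\bibitem{KS64} W.~Kautz and R.~Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10, 1964.
\bibitem{KL21} E.~Kirshanova and T.~Laarhoven. Lower bounds on lattice sieving and information set decoding. CRYPTO 2021.
\bibitem{KZ17} R.~Kyng and P.~Zhang. Hardness results for structured linear systems. FOCS 2017.
\bibitem{Laa15} T.~Laarhoven. Tradeoffs for nearest neighbors on the sphere. arXiv:1511.07527, 2015.
\bibitem{MNY06} H.~Q.~Minh, P.~Niyogi and Y.~Yao. Mercer's theorem, feature maps, and smoothing. COLT 2006.
\bibitem{SSX25} R.~Shah, S.~Silwal and H.~Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.
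\bibitem{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62, 2015.
\bibitem{Wie86} D.~Wiedemann. Solving sparse linear equations over finite fields. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\end{thebibliography}

\end{document}
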